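\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\est}{{\hfill $\star$}}
\newcommand{\qed}{\hfill $\square$}
\newcommand{\tran}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Robust Center Classifiers Have No Small Convex Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A center classifier assigns a datum to the nearer of two class centers. With the Euclidean distance this rule is linear, so any data set with $m$ features that it can separate is also separated by a convex program in $m+1$ variables. In this paper, we prove that this property is lost when the distance is made robust to outliers. On data that are separated by an $\ell_1$-center classifier using $k$ of the $m$ features, a convex upper bound on the classification error needs $(2m/k)^{\Theta(k)}$ variables in order to certify a constant advantage over chance. Up to the constant in the exponent, this is the cost of enumerating the feature subsets. The lower bound is unconditional. It allows any convex loss and any deterministic or random feature map chosen independently of the data, with no limit on norms or precision. It extends to every non-affine convex distance criterion with bounded slope, and it holds for the $\ell_p$ distance, $1\le p<\infty$, exactly when $p$ is not an even integer.
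\end{abstract}

\section{Introduction}
Center-based rules are among the cheapest classifiers available. The nearest-centroid rule is sensitive to outliers, and a standard remedy is to change the distance. This leads to the median classifier \cite{hall}, to quantile classifiers \cite{hennig}, and to rules based on other robust location criteria \cite{huber}. Calafiore and Fracastoro \cite{cf} showed that the $\ell_1$ and $\ell_2$ rules can both be trained exactly, in quasi-linear time, under a bound on the number of selected features. Their objective measures the dispersion of the classes around the centers, and it does not control the classification error. For the $\ell_2$ rule, which is linear, a support vector machine matches the accuracy of the best centers on separable data. The $\ell_1$ rule is not linear, as noted in \cite{cf}. It is, however, a sum of monotone functions of one feature each, so one may expect that a moderate number of spline or random features would bring it back within the reach of convex optimization.

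The number of features needed to make a family of classifiers exactly linear is known as its dimension complexity, or sign-rank \cite{bes,amy}. Strong lower bounds usually rest on a theorem of Forster \cite{forster} and on its extension by Razborov and Sherstov \cite{rs}. An exponential bound for intersections of two halfspaces was obtained recently in \cite{bj}. The result closest to ours is due to Chattopadhyay and Mande \cite{cm}, who gave a decision list of $k$ equality tests with sign-rank $2^{\Omega(k^{1/3})}$. An $\ell_1$-center classifier can simulate an equality test with two features, so this bound transfers to it. The transferred bound does not grow with the number $m$ of available features, and it concerns exact representations only. If a small probability of misclassification is tolerated, polynomially many random features suffice for such functions \cite{aw}, and Kamath, Montasser and Srebro \cite{kms} have argued that approximate, randomized representations are the ones that matter in learning. Convex losses are also known to fail under label noise \cite{ls}, but all the data considered here are noise-free.

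In this paper, we determine the size of the smallest convex formulation for sparse robust center classifiers, up to a constant in the exponent. For the $\ell_1$, Huber, quantile and Tukey criteria it is $(2m/k)^{\Theta(k)}$. This is $m^{\Theta(k)}$ for $k\le\sqrt m$, and $2^{\Theta(m)}$ in the absence of sparsity. The upper bound is attained by an exact linearization, while the lower bound holds even for randomized formulations that only have to improve on the trivial objective value. We also show that it is NP-hard to find $\ell_1$ centers that do appreciably better than chance on data that some $\ell_1$ centers classify perfectly.

The proof uses two devices from the work of Sherstov: hiding each relevant variable among many candidates \cite{pattern}, and turning a modular sum into a threshold by unary carries \cite{hardest}. We combine them with an interpolation in the number of active features, and we replace Forster's normalization by an M-estimator of scatter \cite{maronna,kt}. The latter step is what makes the bound valid for approximate formulations with unbounded coefficients.

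\section{Preliminaries on center classifiers and convex surrogates}
\label{sec:prelim}
Let $\rho:\R\to\R$ be a continuous function, which we call the \emph{distance criterion}. Two centers $\theta^+,\theta^-\in\R^m$ define a classifier that labels $x\in\R^m$ with the sign of
\begin{equation}
\Delta(x)\doteq\sum_{i=1}^m\left[\rho(x_i-\theta_i^-)-\rho(x_i-\theta_i^+)\right].
\label{eq:delta}
\end{equation}
The classifier is \emph{$k$-sparse} if $\|\theta^+-\theta^-\|_0\le k$, in which case it reads at most $k$ features. The choices $\rho(z)=z^2$ and $\rho(z)=|z|$ give the two models of \cite{cf}. A finitely supported distribution $P$ of pairs $(x,y)\in\R^m\times\{-1,+1\}$ is \emph{$k$-separable} if some $k$-sparse classifier satisfies $y\Delta(x)>0$ on the support of $P$. We write $(z)_+\doteq\max(z,0)$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Convex surrogate]
A convex surrogate of dimension $r$ on a set $\calX\subseteq\R^m$ consists of a nonempty convex set $\Omega\subseteq\R^r$ and of convex functions $L(\cdot\,;x,y):\Omega\to[0,\infty)$, for $x\in\calX$ and $y=\pm1$, such that
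\begin{equation}
L(w;x,+1)+L(w;x,-1)\ge2\qquad\mbox{for all } w\in\Omega,\ x\in\calX.
\label{eq:norm}
\end{equation}
Its value on a distribution $P$ is $J_L(P)\doteq\inf_{w\in\Omega}\E_P\,L(w;x,y)$.
\end{definition}

If one predicts the label with the smaller loss, then each error costs at least one, so the objective bounds the error probability from above. The trivial surrogate $L\equiv1$ has value one. The usual examples are
\[
L(w;x,y)=\varphi\big(y\,w\tran\Phi(x)\big)+\mbox{(nonnegative convex penalty on $w$)},
\]
where $\Phi:\calX\to\R^r$ is any feature map and $\varphi\ge0$ is convex with $\varphi(0)=1$. They include support vector machines, logistic regression and the Lasso. More generally, suppose that a convex function of $w$ bounds, for each $(x,y)$, the error probability of some prediction rule indexed by $w$. Then twice that function satisfies \eqref{eq:norm}, and the value one corresponds to the error bound $1/2$.

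\begin{remark}[Reduction to the hinge loss]\rm
\label{rem:hinge}
By \eqref{eq:norm}, the concave function $1-L(\cdot\,;x,+1)$ lies below the convex function $L(\cdot\,;x,-1)-1$. Both are finite on $\Omega$, so by Fenchel duality \cite[Theorem 31.1]{rock} an affine function lies between them on $\Omega$. Write it as $\bar w\tran\Phi(x)$, with $\bar w\doteq(w,1)$ and $\Phi(x)\in\R^{r+1}$. Since $L\ge0$, we obtain
\[
L(w;x,y)\ge\big(1-y\,\bar w\tran\Phi(x)\big)_+ .
\]
Every surrogate of dimension $r$ thus dominates the hinge loss of a feature map into $\R^{r+1}$. \est
\end{remark}

\section{Convex dimension of sparse center classifiers}
\label{sec:main}
We measure the size of a convex formulation as follows. For the hinge loss, this is essentially the probabilistic dimension complexity of \cite{kms}.

\begin{definition}[Convex dimension]
For $0\le\epsilon<1$, let $r_\rho(m,k,\epsilon)$ be the least $r$ with the following property. For every finite $\calX\subset\R^m$ there is a random convex surrogate $L$ of dimension $r$ on $\calX$ such that $\E_L\,J_L(P)\le\epsilon$ for all $k$-separable distributions $P$ on $\calX\times\{-1,+1\}$. If no such $r$ exists, we set $r_\rho(m,k,\epsilon)=\infty$.
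\end{definition}

The surrogate may depend on the domain $\calX$, but not on $P$. The lower bound uses a single property of the distance criterion.

\begin{definition}[Localizable criterion]
The criterion $\rho$ is localizable, of order $b$, if there are real numbers $a_1^\pm,\ldots,a_b^\pm$ such that
\begin{equation}
G(z)\doteq\sum_{i=1}^b\left[\rho(z-a_i^-)-\rho(z-a_i^+)\right]
\label{eq:G}
\end{equation}
is not identically zero and tends to zero as $|z|\to\infty$.
\end{definition}

\begin{remark}[Robust criteria are localizable]\rm
\label{rem:local}
The definition covers three families.
\begin{enumerate}
\item Let $\rho$ be convex, Lipschitz and not affine, as are the $\ell_1$, Huber and quantile criteria. Take $G(z)=\rho(z+1)-2\rho(z)+\rho(z-1)$, so that $b=2$. The increment $\rho(z+1)-\rho(z)$ is monotone and bounded, hence $G$ vanishes at infinity. If $G$ were identically zero, convexity would make $\rho$ affine on every interval of length two.
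\item Let $\rho$ be differentiable and nonconstant, with $\rho'(z)\to0$ as $|z|\to\infty$, as are the Tukey and Cauchy criteria. Take $G(z)=\rho(z)-\rho(z-a)$ for an $a$ that makes it nonzero somewhere.
\item Let $\rho(z)=|z|^p$, where $p>0$ is not an even integer. Put $s=\lfloor p\rfloor+1$ and take $G(z)=\sum_{j=0}^s(-1)^j\binom sj|z-j|^p$, so that $b=2^{s-1}$. This is a difference of order $s$, hence it is $O(|z|^{p-s})$ at infinity. It is not identically zero, since exactly one of its terms fails to be infinitely differentiable at the origin. \est
\end{enumerate}
\end{remark}

Our main result is the following. It is proved in the next two sections.

\begin{theorem}
\label{thm:main}
Let $1\le k\le m$ and $0\le\epsilon<1$.
\begin{enumerate}
\item[(i)] If $\rho$ is localizable of order $b$, there are constants $c>0$ and $m_0$, depending only on $b$, such that for all $k\ge4b+1$ and $m\ge m_0$
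\[
r_\rho(m,k,\epsilon)+1\ \ge\ \frac{(1-\epsilon)^2}{25}\left(\frac{2m}{k}\right)^{ck}.
\]
\item[(ii)] If $\rho$ is piecewise polynomial with finitely many pieces, then $r_\rho(m,k,\epsilon)\le(Cm/k)^k$, where $C$ depends only on $\rho$.
\item[(iii)] If $\rho$ is a polynomial of degree $p\ge1$, then $r_\rho(m,k,\epsilon)\le(p-1)m+1$.
\end{enumerate}
\end{theorem}

For the $\ell_1$ criterion, any fixed $\epsilon$, $k\ge9$ and large $m$, parts (i) and (ii) give
\[
\log r_\rho(m,k,\epsilon)=\Theta\big(k\log(2m/k)\big).
\]
For the $\ell_p$ criterion, parts (i) and (iii) show that the convex dimension is $O(m)$ when $p$ is an even integer, and $(2m/k)^{\Omega(k)}$ otherwise.

\section{Linearizing piecewise polynomial center classifiers}
If $\rho$ is a polynomial of degree $p$, the leading terms in \eqref{eq:delta} cancel. Then $\Delta$ is a linear combination of the constant function and of the monomials $x_i^s$, $1\le s<p$. The hinge loss on these features has value zero on every separable distribution, which proves part (iii).

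Suppose next that $\rho$ has $\kappa$ knots and pieces of degree at most $p$. Fix a $k$-sparse classifier and a set $\mathcal D$ of $k$ indices containing its selected features. For $i\in\mathcal D$, the $i$th term of \eqref{eq:delta} has knots $z_{i,1}\le\cdots\le z_{i,2\kappa}$. They divide the line into closed intervals numbered $0,\ldots,2\kappa$. The point $x_i$ lies in interval $s$ if and only if $s$ maximizes $\sum_{t=1}^{s}(x_i-z_{i,t})$.

For $\mathbf s\in\{0,\ldots,2\kappa\}^{\mathcal D}$, let $\Delta_{\mathbf s}$ be a sum of univariate polynomials of degree at most $p$ that agrees with $\Delta$ on the corresponding box. Consider
\[
f_\lambda(x)\doteq\sum_{\mathbf s}\Delta_{\mathbf s}(x)\exp\Big(\lambda\sum_{i\in\mathcal D}\sum_{t=1}^{s_i}(x_i-z_{i,t})\Big).
\]
Every term with the largest exponent has $\Delta_{\mathbf s}(x)=\Delta(x)$. Hence, if $\Delta(x)\ne0$, then $f_\lambda(x)$ has the sign of $\Delta(x)$ for all large $\lambda$. The classifiers produce finitely many sign patterns on a finite set $\calX$, so we may keep one classifier for each pattern and use a single $\lambda$ for all of them.

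Each $f_\lambda$ is a linear combination of the functions $\exp(\lambda\sum_{i\in\mathcal D}s_ix_i)$, multiplied either by one or by a monomial $x_i^t$ with $i\in\mathcal D$ and $1\le t\le p$. We use all these functions, for all $\mathcal D$ and $\mathbf s$, as features for the hinge loss. This gives part (ii) in the following form.

\begin{proposition}
If $\rho$ has $\kappa$ knots and polynomial pieces of degree at most $p$, then
\[
r_\rho(m,k,0)\le\binom mk(2\kappa+1)^k(pk+1)\le\left(\frac{3(2\kappa+1)(p+1)\,m}{k}\right)^k .
\]
\end{proposition}

\section{The lower bound for robust center classifiers}
\label{sec:lower}
We first state a normalization result, whose proof is in Section~\ref{app:scatter}. It is a special case of the existence of M-estimators of scatter \cite{maronna,kt}. Forster's theorem \cite{forster} rescales every vector to unit length, which preserves signs but changes losses. Here only a small fraction of the vectors is rescaled.

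\begin{proposition}[Clipped isotropic position]
\label{prop:scatter}
Let $\phi_1,\ldots,\phi_n\in\R^r$, with $n\ge r$, be such that any $r$ of them are linearly independent, and let $0<\delta<1$. There is an invertible matrix $A$ for which the vectors $u_i\doteq A\phi_i/\max(1,\|A\phi_i\|)$ satisfy
\[
\frac1n\sum_{i=1}^nu_iu_i\tran=\frac\delta r\,I .
\]
\end{proposition}

Throughout this section $\rho$ is localizable of order $b$. We fix integers $d\ge1$ and $N\ge2^{36}$ such that
\begin{equation}
k\ge4bd+1,\qquad m\ge4bdN+1,
\label{eq:size}
\end{equation}
and we set
\begin{equation}
\alpha\doteq N^{-d/9}\le16^{-d},\qquad M\doteq\lceil N^{d/3}\rceil,\qquad q\doteq\lceil8d/\alpha^2\rceil .
\label{eq:param}
\end{equation}
These choices give
\begin{equation}
1/M\le\alpha^3,\qquad\sqrt{M/N^d}\le2\alpha^3 .
\label{eq:small}
\end{equation}
We make no attempt to optimize the constants.

\subsection{A family of sparse classifiers}
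An \emph{array} $Z$ has $4d$ rows and $N$ columns. Its entry in position $(j,l)$ is a pair $(\tau_{jl},\xi_{jl})$, consisting of a \emph{tag} $\tau_{jl}\in\{1,\ldots,q\}$ and a \emph{value} $\xi_{jl}$. In the first $2d$ rows, called \emph{digit rows}, the values range over $\{0,\ldots,M-1\}$. In the other $2d$ rows, called \emph{carry rows}, all values equal $-M$.

A \emph{key} $\sigma$ specifies a column $l_j$ and a tag $t_j$ for each row $j$. Row $j$ is \emph{active} if $\tau_{jl_j}=t_j$, and the label of the array is
\begin{equation}
F_\sigma(Z)\doteq\sign\Big(\frac12+\sum_{j\ \mathrm{active}}\xi_{jl_j}\Big).
\label{eq:F}
\end{equation}
The symbol $\E_\sigma$ denotes the average over all keys.

We now realize each $F_\sigma$ as a center classifier. Exchanging $a^+$ and $a^-$ if necessary, assume that $G$ in \eqref{eq:G} is positive somewhere. By continuity, for a small enough $\eta>0$ the function $G$ takes every value in $(0,\eta M]$, and $\rho$ takes two values that differ by $\eta/2$. We choose a point $\zeta(\xi)$ for each possible value $\xi$, and then a large $\Lambda$, so that
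\[
\big|G(\zeta(\xi))-\eta|\xi|\big|<\frac{\eta}{8d},\qquad
\big|G(\zeta(\xi)+i\Lambda)\big|<\frac{\eta}{8d}\quad\mbox{for all integers } i\ne0 .
\]
Encode an array as a vector $x(Z)\in\R^m$ by giving each position $(j,l)$ a group of $b$ features, all equal to $\Lambda\tau_{jl}+\zeta(\xi_{jl})$. The remaining features are zero. This encoding does not depend on the key.

The centers for the key $\sigma$ are defined as follows. On the group of position $(j,l_j)$, the components of $\theta^\pm$ are $\Lambda t_j+a_i^\pm$ if $j$ is a digit row, and $\Lambda t_j+a_i^\mp$ if $j$ is a carry row, for $i=1,\ldots,b$. On one of the zero features they are chosen so as to contribute $\eta/2$ to $\Delta$. Elsewhere both centers vanish. By \eqref{eq:size} this classifier is $k$-sparse, and summing the errors over the $4d$ rows gives
\[
\Big|\Delta(x(Z))-\eta\Big(\frac12+\sum_{j\ \mathrm{active}}\xi_{jl_j}\Big)\Big|<\frac\eta2 .
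\]
Since the values are integers, we conclude that
\begin{equation}
F_\sigma(Z)\,\Delta(x(Z))>0\qquad\mbox{for every array } Z.
\label{eq:realize}
\end{equation}

\begin{remark}[Size of the numbers]\rm
For the $\ell_1$ criterion one may take $G(z)=|z+M|+|z-M|-2|z|=2(M-|z|)_+$, with $\eta=2$, $\zeta(\xi)=M-|\xi|$ and $\Lambda=2M$. The features and the centers are then integers of $O(k\log m)$ bits. \est
\end{remark}

\subsection{The data distributions}
Let $\mu$ be the uniform distribution on arrays. Under $\mu$, usually no row is active. For a key $\sigma$, an integer $h\in\{d,\ldots,2d-1\}$ and $e\in\{0,1\}$, we define a second distribution $\mu^\sigma_{h,e}$, under which many rows are active and their values almost cancel:
\begin{enumerate}
\item Choose a uniformly random set of $h$ digit rows.
\item Choose values $\xi_j\in\{0,\ldots,M-1\}$ for these rows, uniformly subject to the condition that $M$ divides $e+\sum_j\xi_j$.
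\item Choose a uniformly random set of $(e+\sum_j\xi_j)/M$ carry rows, and give them the value $\xi_j=-M$. This number of rows is an integer between $0$ and $h$.
\item Let $T$ be the set of all chosen rows. Draw an independent array from $\mu$ and, for each $j\in T$, overwrite its entry $(j,l_j)$ with $(t_j,\xi_j)$.
\end{enumerate}
The chosen values add up to $-e$, and each row outside $T$ is active with probability $1/q$. Hence, except with probability at most $4d/q$, the label $F_\sigma$ equals $(-1)^e$ under $\mu^\sigma_{h,e}$, and it equals $+1$ under $\mu$. We call these the \emph{nominal} labels.

Let $\gamma_d,\ldots,\gamma_{2d-1}$ be the Lagrange coefficients for which
\begin{equation}
Q(0)=\sum_{h=d}^{2d-1}\gamma_h\,Q(h)\qquad\mbox{for every polynomial $Q$ of degree less than } d.
\label{eq:lagrange}
\end{equation}
They satisfy
\[
|\gamma_{d+i}|=\frac{(2d-1)!}{(d-1)!\,(d+i)\,i!\,(d-1-i)!}\le\binom{2d-1}{d}\binom{d-1}{i}\le8^d .
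\]
Define the weights
\[
\pi_{h,e}\doteq\frac{1-2\alpha}{2d}-(-1)^e\,\frac{\alpha\gamma_h}{2}.
\]
They add up to $1-2\alpha$, and they are nonnegative because $d\alpha8^d\le d2^{-d}\le1/2\le1-2\alpha$. We let $P_\sigma$ be the law of $(x(Z),F_\sigma(Z))$ when $Z$ is drawn from the mixture
\begin{equation}
2\alpha\,\mu+\sum_{h,e}\pi_{h,e}\,\mu^\sigma_{h,e}.
\label{eq:mix}
\end{equation}
By \eqref{eq:realize}, every $P_\sigma$ is $k$-separable.

\subsection{Bounded feature maps}
Let $u$ be any map from arrays to the unit ball of a Euclidean space. We show that $u$ is almost uncorrelated with the label, in the sense that the vector
\begin{equation}
g_\sigma\doteq\alpha\,\E_\mu[F_\sigma u]+\sum_{h,e}\pi_{h,e}\,\E_{\mu^\sigma_{h,e}}[F_\sigma u]
\label{eq:g}
\end{equation}
is small for most keys. Note that \eqref{eq:g} uses only half of the weight that $\mu$ has in \eqref{eq:mix}. The other half is used in Section~\ref{sec:unbounded}. Choose unit vectors $v_\sigma$ with $v_\sigma\tran g_\sigma=\|g_\sigma\|$, and put
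\[
p_e(h)\doteq\E_\sigma\,\E_{\mu^\sigma_{h,e}}[v_\sigma\tran u].
\]
The aim is to approximate both $p_0$ and $p_1$ by one polynomial of degree less than $d$.

The entries of an array are independent under $\mu$, so $u$ has a Hoeffding decomposition $u=\sum_Bu_B$, indexed by the sets $B$ of positions \cite{es}. The component $u_B$ depends only on the entries in $B$ and has zero mean with respect to each of them. The components are orthogonal, so $\sum_B\E_\mu\|u_B\|^2\le1$.

For a set $S$ of rows, let $B(S,\sigma)\doteq\{(j,l_j):j\in S\}$. For values $\xi_S=(\xi_j)_{j\in S}$, define
\[
c_S(\xi_S)\doteq\E_\sigma\Big[v_\sigma\tran u_{B(S,\sigma)}\big((t_j,\xi_j)_{j\in S}\big)\Big].
\]
In particular, $c_\emptyset=\E_\sigma\E_\mu[v_\sigma\tran u]$. The set $B(S,\sigma)$ is uniform over $N^{|S|}$ distinct sets, and the tags $t_j$ are uniform and independent of it. For uniformly distributed values, Jensen's inequality therefore gives
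\begin{equation}
\E\,c_S(\xi_S)^2\le N^{-|S|}\sum_B\E_\mu\|u_B\|^2\le N^{-|S|}.
\label{eq:decay}
\end{equation}

In Step 4 above, averaging over the entries that are not overwritten removes all the components except those with $B=B(S,\sigma)$ and $S\subseteq T$. The law of $T$ and of its values does not depend on $\sigma$. Thus
\begin{equation}
p_e(h)=\sum_S\E\big[\one\{S\subseteq T\}\,c_S(\xi_S)\big].
\label{eq:expand}
\end{equation}
To evaluate these terms, let
\[
\beta_s(z)\doteq\prod_{i=0}^{s-1}\frac{z-i}{2d-i},\qquad0\le s\le2d .
\]
For an integer $z\in[0,2d]$, this is the probability that a random set of $z$ rows out of $2d$ contains $s$ given rows. Suppose that $S$ has $s$ digit rows and $s'$ carry rows. The carry values are fixed, so we regard $c_S$ as a function of the $s$ digit values. The term of $S$ in \eqref{eq:expand} is zero if $s>h$, and otherwise it equals
\begin{equation}
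\beta_s(h)\;\E\left[c_S(\xi_1,\ldots,\xi_s)\;\beta_{s'}\Big(\frac{e+\xi_1+\cdots+\xi_h}{M}\Big)\right],
\label{eq:term}
\end{equation}
where $(\xi_1,\ldots,\xi_h)$ is uniform subject to the divisibility condition of Step 2. We treat large and small sets separately.

\medskip\noindent\emph{Sets with $|S|\ge d$.} Both factors $\beta$ in \eqref{eq:term} are probabilities. The divisibility condition has probability $1/M$, so the law of the values has density at most $M$ with respect to the uniform law. By \eqref{eq:decay} and \eqref{eq:small}, the term has modulus at most $\sqrt{M/N^d}\le2\alpha^3$.

\medskip\noindent\emph{Sets with $|S|<d$.} Expand $\beta_{s'}$ in \eqref{eq:term} into monomials in $\xi_1,\ldots,\xi_h$. After multiplication by $c_S$, each monomial involves at most $s+s'\le h-1$ of these variables. Any $h-1$ of them are independent and uniform, so the divisibility condition can be dropped without changing the expectation.

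On $[0,2d]$, each factor of $\beta_{s'}$ has modulus at most one and slope at most $1/d$, so $\beta_{s'}$ is $1$-Lipschitz there. Replacing $e$ by zero thus changes the term by at most $\E|c_S|/M\le\alpha^3$. What remains is
\begin{equation}
\beta_s(h)\;\E\left[c_S(\xi_1,\ldots,\xi_s)\;\beta_{s'}\Big(\frac{\xi_1+\cdots+\xi_h}{M}\Big)\right],
\label{eq:QS}
\end{equation}
with independent uniform values. On the integers $h\ge s$, the $i$th moment of $\xi_{s+1}+\cdots+\xi_h$ is a polynomial in $h$ of degree at most $i$. Hence the expectation in \eqref{eq:QS} agrees on these integers with a polynomial of degree at most $s'$. Let $Q_S$ be the product of that polynomial with $\beta_s$. Its degree is at most $s+s'<d$.

We claim that $Q_S(0)=0$ unless $S$ is empty. If $s\ge1$, this follows from $\beta_s(0)=0$. If $s=0$ and $s'\ge1$, then \eqref{eq:QS} represents $Q_S$ also at $h=0$, where it vanishes because $\beta_{s'}(0)=0$.

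\medskip
Let now $Q\doteq\sum_{|S|<d}Q_S$, so that $Q(0)=c_\emptyset$. There are $16^d\le1/\alpha$ sets $S$, hence
\[
|p_e(h)-Q(h)|\le2\alpha^2\qquad\mbox{for } d\le h\le2d-1,\ e\in\{0,1\}.
\]
Replacing the labels in \eqref{eq:g} by the nominal ones changes $g_\sigma$ by at most $8d/q\le\alpha^2$ in norm. Since $\pi_{h,0}-\pi_{h,1}=-\alpha\gamma_h$, it follows that
\[
\E_\sigma\|g_\sigma\|\le\alpha\,c_\emptyset+\sum_{h,e}(-1)^e\pi_{h,e}\,p_e(h)+\alpha^2
\le\alpha\Big(Q(0)-\sum_h\gamma_hQ(h)\Big)+3\alpha^2 .
\]
The expression in parentheses vanishes by \eqref{eq:lagrange}. We record the conclusion.

\begin{proposition}
\label{prop:bounded}
For every map $u$ from arrays to the unit ball of a Euclidean space of any dimension, the vectors in \eqref{eq:g} satisfy $\E_\sigma\|g_\sigma\|\le3\alpha^2$.
\end{proposition}

\subsection{Arbitrary convex surrogates}
\label{sec:unbounded}
Small correlation alone does not rule out a convex formulation. Indeed, linearly separable data may have an arbitrarily small margin, which the hinge loss overcomes by using large coefficients. We next show that on $P_\sigma$ large coefficients do not help.

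We need one more property of the distributions, namely
\begin{equation}
\big|\,\E_\sigma\E_{\mu^\sigma_{h,e}}[\omega]-\E_\mu[\omega]\,\big|\le\alpha\qquad\mbox{for every function $\omega$ with values in } [0,1].
\label{eq:marginal}
\end{equation}
To see this, condition on the $h$ digit rows chosen in Step 1, and average over $\sigma$. The tags of the resulting array are uniform and independent of its values. Its density with respect to $\mu$ is the average, over the $N^h$ choices of columns $(l_j)$ in those rows, of
\[
M\cdot\one\Big\{M\mbox{ divides } e+\sum_j\xi_{jl_j}\Big\}.
\]
Under $\mu$ these variables have mean one and variance at most $M$. They are pairwise independent, since for two different choices of columns each sum contains a value that is absent from the other. The density thus has variance at most $M/N^d$, and \eqref{eq:marginal} follows from \eqref{eq:small}.

Consider now a surrogate of dimension $r$, and put
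\[
\bar r\doteq r+1,\qquad\delta\doteq\sqrt{\bar r\alpha}.
\]
We shall prove that $\E_\sigma J_L(P_\sigma)\ge1-5\delta$, so we may assume $\delta<1$. By Remark~\ref{rem:hinge}, it suffices to prove that
\begin{equation}
\E_\sigma H_\sigma\ge1-5\delta,\qquad H_\sigma\doteq\E\big(1-F_\sigma(Z)\,w_\sigma\tran\Phi(Z)\big)_+,
\label{eq:goal}
\end{equation}
for every map $\Phi$ from arrays to $\R^{\bar r}$ and every choice of vectors $w_\sigma\in\R^{\bar r}$. Here $Z$ is drawn from \eqref{eq:mix}.

The number of arrays is at least $q>\bar r$. For fixed vectors $w_\sigma$, the quantity $\E_\sigma H_\sigma$ is continuous in $\Phi$. We may therefore assume that any $\bar r$ of the vectors $\Phi(Z)$ are linearly independent. Apply Proposition~\ref{prop:scatter}, and replace $\Phi$ by $A\Phi$ and $w_\sigma$ by $A^{-\top}w_\sigma$. This leaves $H_\sigma$ unchanged. With
\[
\omega\doteq\frac1{\max(1,\|\Phi\|)},\qquad u\doteq\omega\Phi,
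\]
we then have $\|u\|\le1$ and $\E_\mu[uu\tran]=(\delta/\bar r)I$. This has two consequences:
\begin{equation}
\E_\mu[\omega]\ge1-\delta,\qquad\E_\mu|w\tran u|\ge\frac{\delta}{\bar r}\,\|w\|\quad\mbox{for all } w.
\label{eq:iso}
\end{equation}
The first holds because $\E_\mu\|u\|^2=\delta$, while $\|u\|=1$ wherever $\omega<1$. The second follows from $(w\tran u)^2\le\|w\|\,|w\tran u|$.

Since $0<\omega\le1$, the hinge loss in \eqref{eq:goal} is at least $(\omega-F_\sigma w_\sigma\tran u)_+$. On the components $\mu^\sigma_{h,e}$ we bound this from below by $\omega-F_\sigma w_\sigma\tran u$. On the component $\mu$, which has weight $2\alpha$, we bound it from below by
\[
(-F_\sigma w_\sigma\tran u)_+=\tfrac12\big(|w_\sigma\tran u|-F_\sigma w_\sigma\tran u\big).
\]
Let $K_\sigma\doteq\sum_{h,e}\pi_{h,e}\,\E_{\mu^\sigma_{h,e}}[\omega]$, which lies in $[0,1]$. Adding the components, and using \eqref{eq:g} and \eqref{eq:iso}, we obtain
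\[
H_\sigma\ \ge\ K_\sigma-w_\sigma\tran g_\sigma+\alpha\,\E_\mu|w_\sigma\tran u|\ \ge\ K_\sigma+\|w_\sigma\|\Big(\frac{\alpha\delta}{\bar r}-\|g_\sigma\|\Big).
\]
By Proposition~\ref{prop:bounded} and Markov's inequality, the last factor is negative for a fraction of the keys that is at most $3\alpha\bar r/\delta=3\delta$. For those keys we use $H_\sigma\ge0\ge K_\sigma-1$. For all other keys $H_\sigma\ge K_\sigma$, whatever the size of $w_\sigma$. By \eqref{eq:marginal} and \eqref{eq:iso},
\[
\E_\sigma H_\sigma\ \ge\ (1-2\alpha)(1-\delta-\alpha)-3\delta\ \ge\ 1-3\alpha-4\delta .
\]
Finally, $\delta\ge\sqrt\alpha\ge4\alpha$, which gives \eqref{eq:goal}. This establishes the following result.

\begin{proposition}
\label{prop:lower}
Let $\rho$ be localizable of order $b$, and let the integers $d\ge1$ and $N\ge2^{36}$ satisfy \eqref{eq:size}. There is a finite family of $k$-separable distributions $P_\sigma$ such that every convex surrogate $L$ of dimension $r$, defined on their supports, satisfies
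\[
\E_\sigma\,J_L(P_\sigma)\ \ge\ 1-5\sqrt{\frac{r+1}{N^{d/9}}}\;.
\]
\end{proposition}

To deduce part (i) of Theorem~\ref{thm:main}, let $m_0\doteq2^{38}b+1$ and choose
\[
d=\left\lfloor\min\Big\{\frac{k-1}{4b},\frac{m-1}{2^{38}b}\Big\}\right\rfloor,\qquad N=\left\lfloor\frac{m-1}{4bd}\right\rfloor .
\]
Then \eqref{eq:size} holds, $d\ge\max\{1,k/(2^{40}b)\}$, and $N\ge\max\{2^{36},\lfloor m/k\rfloor\}\ge\sqrt{2m/k}$. Hence $N^{d/9}\ge(2m/k)^{ck}$ for a constant $c>0$ that depends only on $b$. The family $P_\sigma$ does not depend on $L$, so Proposition~\ref{prop:lower} can be averaged over a random surrogate. If $\E_LJ_L(P_\sigma)\le\epsilon$ for all $\sigma$, then $r+1\ge(1-\epsilon)^2N^{d/9}/25$. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}[Coinciding centroids]\rm
Fix any feature map $\Phi:\R^m\to\R^r$ with $25(r+2)<N^{d/9}$. By Proposition~\ref{prop:lower}, the hinge loss with an intercept has positive value on some $P_\sigma$. The convex hulls of its two classes therefore intersect in feature space. Reweighting the points gives a $k$-separable distribution with equally likely classes and
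\[
\E[\Phi(x)\mid y=+1]=\E[\Phi(x)\mid y=-1].
\]
The nearest-centroid rule in feature space is then identically undecided. By Jensen's inequality, the zero predictor also minimizes $\E\,\varphi(y(w\tran\Phi(x)+w_0))$ for every convex $\varphi$. \est
\end{remark}

\begin{remark}[Convexity is essential]\rm
For $\epsilon>0$, hash the tags at random into $\lceil4d/\epsilon\rceil$ buckets, in the spirit of \cite{aw}. Take as features the constant one and the products of each value $\xi_{jl}$ with the indicators of the bucket of $\tau_{jl}$. Comparing buckets in place of tags in \eqref{eq:F} gives a linear rule, which agrees with $F_\sigma$ at each array with probability at least $1-\epsilon$. Thus $O(m k/\epsilon)$ random features contain an accurate linear classifier for each $P_\sigma$. Proposition~\ref{prop:lower} shows that $(2m/k)^{\Omega(k)}$ are needed before a convex objective can certify its accuracy. \est
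\end{remark}

\section{Training the $\ell_1$-center classifier without a surrogate}
We finally consider two ways of training the $\ell_1$ model that are not covered by Theorem~\ref{thm:main}.

\subsection{Training by medians}
The method of \cite{cf} minimizes the sum of the class-averaged distances $\|x-\theta^\pm\|_1$, subject to $\|\theta^+-\theta^-\|_0\le k$. This objective is not an error bound, and it can succeed where all small surrogates have a large value.

Let $\theta^\pm$ be the centers associated with a key $\sigma$. Let $P'_\sigma$ draw from $P_\sigma$ with probability $0.4$, and return each of $(\theta^+,+1)$ and $(\theta^-,-1)$ with probability $0.3$. This distribution is again $k$-separable. Since $\sum_h\gamma_h=1$, the positive nominal label has probability $(1+\alpha)/2$ under $P_\sigma$, so each class has probability at most $1/2+\alpha\le9/16$. Under $P'_\sigma$, each center therefore has mass at least $0.3$, and the rest of its class has mass at most $0.225$.

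By Hoeffding's inequality, with probability at least $1-2\exp(-n/400)$ each center is a strict majority of its class in a sample of size $n$. It is then the unique minimizer of the total $\ell_1$ distance to that class, and the pair of centers satisfies the sparsity constraint. On the other hand, $J_L(P'_\sigma)\ge0.4\,J_L(P_\sigma)$ because $L\ge0$. We obtain the following separation.

\begin{proposition}
From $n$ samples of any $P'_\sigma$, the sparse $\ell_1$-center training of \cite{cf} returns a classifier with zero error, with probability at least $1-2\exp(-n/400)$. Every convex surrogate of dimension $r\le N^{d/9}/900-1$ has $\E_\sigma J_L(P'_\sigma)\ge1/3$.
\end{proposition}

\subsection{Direct minimization of the error}
One may also search directly for centers with few training errors. We show that this is hard even when $k=m$. The reduction exploits the fact that the slopes of $\Delta$ take only three values, in analogy with the hardness of fitting threshold functions with Boolean weights \cite{pv}. A point with $y\Delta(x)\le0$ counts as an error.

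Given a vector $a$ of $m$ positive integers, it is NP-complete to decide whether $s\tran a=0$ for some nonzero $s\in\{-1,0,1\}^m$. This is the equal-subset-sum problem \cite{wy}. Let $v\doteq(2,4,\ldots,2^m)$, let $n$ be even, and form the $n$ labeled points
\[
\big(2^{m+2}\,t\,a+y\,v,\ y\big),\qquad t=1,\ldots,n/2,\quad y=\pm1 .
\]

Suppose that a solution $s$ exists. Then $s\tran v\ne0$, and we may assume $s\tran v>0$. For large $R$, the centers $\theta^\pm=\pm Rs$ give $\Delta(x)=2s\tran x=2y\,s\tran v$ on the data, so they make no errors.

Suppose that no solution exists, and fix any centers. Join the two points with the same $t$ by a segment. In each coordinate, the projections of these segments are disjoint and increase with $t$. The $2m$ hyperplanes $x_i=\theta_i^\pm$ therefore meet at most $2m$ segments, and the other segments lie in at most $2m+1$ of the boxes cut out by these hyperplanes.

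On each box, $\Delta(x)=2s\tran x+\mbox{const}$ for some $s\in\{-1,0,1\}^m$. If $s=0$, no segment in the box has both ends correctly classified. If $s\ne0$, a segment with both ends correct has $|\Delta|<2|s\tran v|<2^{m+2}$ at its midpoint. Since $|s\tran a|\ge1$, the values of $\Delta$ at different midpoints in the box differ by at least $2^{m+3}$, so there is at most one such segment. In total, at most $4m+1$ segments have both ends correct, and there are at least $n/2-(4m+1)$ errors. Taking $n\ge(4m+1)^{1/\gamma}$ yields the following statement.

\begin{proposition}
For every fixed $\gamma>0$, it is NP-hard to distinguish data sets of $n$ points on which some $\ell_1$-center classifier makes no errors from data sets on which every $\ell_1$-center classifier makes at least $n/2-n^\gamma$ errors.
\end{proposition}

For the $\ell_2$ criterion with $k=m$, the same problem is solved by linear programming.

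\section{Conclusion}
The $\ell_1$ and $\ell_2$ center classifiers have the same number of parameters and the same cost when trained by dispersion, but their convex formulations differ exponentially in size. The Euclidean model needs at most $m+1$ variables, whereas the $k$-sparse $\ell_1$ model needs $(2m/k)^{\Theta(k)}$. The lower bound holds for every non-affine convex criterion with bounded slope, so smoothing the $\ell_1$ distance does not remove it.

The bound concerns the value of surrogates chosen independently of the data distribution, and it is not a hardness result for arbitrary learning algorithms. We leave open whether separable data can be learned in polynomial time by a method that builds its features from the sample and returns a classifier of another form. The exact constant in the exponent is also open.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:scatter}}
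\label{app:scatter}
Let $\psi(z)\doteq z$ for $0\le z\le1$, and $\psi(z)\doteq1+\log z$ for $z>1$. This function is continuously differentiable, with $\psi'(z)=1/\max(1,z)$, and it satisfies $\psi(z)\ge\log(1+z)$. For a positive definite matrix $\Sigma$ with eigenvalues $\lambda_1,\ldots,\lambda_r$, define
\[
V(\Sigma)\doteq\frac1n\sum_{i=1}^n\psi(\phi_i\tran\Sigma\phi_i)-\frac\delta r\log\det\Sigma .
\]
For a set $S$ of $r$ indices, let $\Phi_S$ be the invertible matrix with columns $\phi_i$, $i\in S$. Let $c_0>0$ be the smallest squared singular value among all these matrices. By Hadamard's inequality,
\[
\sum_{i\in S}\psi(\phi_i\tran\Sigma\phi_i)\ \ge\ \log\det(I+\Phi_S\tran\Sigma\Phi_S)\ \ge\ \sum_{j=1}^r\log(1+c_0\lambda_j).
\]
Averaging over $S$ gives
\[
V(\Sigma)\ge\frac1r\sum_{j=1}^r\big[\log(1+c_0\lambda_j)-\delta\log\lambda_j\big].
\]
Since $0<\delta<1$, each bracket is bounded below, and it tends to infinity as $\lambda_j$ tends to zero or to infinity. Hence $V$ attains its minimum at a positive definite $\Sigma$. Its gradient vanishes there, that is,
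\[
\frac1n\sum_{i=1}^n\frac{\phi_i\phi_i\tran}{\max(1,\phi_i\tran\Sigma\phi_i)}=\frac\delta r\,\Sigma^{-1}.
\]
Multiplying on both sides by $A\doteq\Sigma^{1/2}$ gives the claim. \qed

\end{document}
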